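\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtcolorbox{gb}{colback=gray!25,colframe=gray!10,sharp corners}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\Imag}{\operatorname{Im}}

\title{\bf Averaging a Noisy Preconditioner in Nesterov's Method:\\ A Sharp Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diagonal preconditioners are often exponential averages of random estimates over a window of $n=1/(1-\beta_2)$ steps. The existing analysis of the Preconditioned Nesterov method (\textsc{PN}) needs $n\gtrsim\sqrt\kappa$, where $\kappa$ is the condition number. We ask how short the window can be when the estimates are unbiased for a fixed matrix. For smooth strongly convex functions and estimates with $m$ random entries, the critical window has order $\min\{(\kappa\log m)^{1/3},\sqrt\kappa\}$. Above it, the unmodified method keeps its accelerated rate. Below it, the iterates can grow exponentially, and for $m=2$ this happens with Hutchinson's estimator itself. The cube root is a nonlinear effect: the hard function detects the fluctuations of the preconditioner and extracts energy from them. On quadratics, the critical window is $\kappa^{1/4}$, up to a factor $\sqrt{\log m}$.
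\end{abstract}

\section{Introduction}
We consider the problem
\[
\min_{x\in\mathbb R^d}f(x),
\]
where $f$ is smooth and strongly convex with condition number $\kappa$. Nesterov's method \cite{nesterov} solves it in $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ iterations. Trifonov, Levin, Chezhegov and Beznosikov \cite{source} combine this method with a diagonal preconditioner that is updated by exponential smoothing with parameter $\beta_2$. They prove an accelerated rate for the resulting method, \textsc{PN}.

The parameter $\beta_2$ does not appear in their Theorem~2, but its proof requires $1-\beta_2\lesssim\kappa^{-1/2}$. The preconditioner thus has to average over about as many steps as the method needs to halve its error. The requirement arises because every change of the metric is charged at its worst-case cost.

In \textsc{OASIS} \cite{oasis}, \textsc{AdaHessian} \cite{adahessian} and similar methods, however, the averaged matrices are random estimates, and one purpose of smoothing is to remove sampling noise. This leads to our question: \emph{for how long must a noisy preconditioner be averaged so that the noise does not destroy acceleration?}

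\medskip\noindent\textbf{Our contribution.} Let $n=1/(1-\beta_2)$. Suppose that the estimates are bounded, are unbiased for a fixed matrix, and have at most $m$ random entries.
\begin{itemize}
\item A window of order $n_*=\min\{(\kappa\log m)^{1/3},\sqrt\kappa\}$ preserves the rate of \cite{source}, with the same algorithm and parameters (Theorem~\ref{t:up}).
\item This order is optimal in both $\kappa$ and $m$. For shorter windows we construct functions on which \textsc{PN} moves away from the solution exponentially fast (Theorem~\ref{t:low}).
\item On quadratics, a window of order $\kappa^{1/4}\sqrt{\log m}$ suffices, and the exponent $1/4$ is optimal (Theorems~\ref{t:qup} and~\ref{t:qlow}). A linear stability analysis therefore cannot find the cube root.
\end{itemize}

\section{Related Works}
The closest work is \cite{source}. It uses the pathwise bound $1+\mathcal O(1-\beta_2)$ on the change of the metric from \cite{saddle,local}. Pathwise control also underlies accelerated variable metric methods \cite{bonettini}. Without acceleration, Hutchinson scaling can be analyzed with no condition on $\beta_2$ \cite{sadiev}. The accelerated adaptive methods of \cite{kovalev,yu1,yu2} use gradient-based preconditioners designed together with the analysis, and concern sublinear rates. An and Huo \cite{an} find how fast a preconditioner must stabilize for a different purpose, the Polyak--Ruppert central limit theorem.

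A fluctuating preconditioner can also be viewed as a multiplicative gradient error. Acceleration survives such errors when they are conditionally unbiased \cite{vaswani,gupta}. Smoothing removes this property, because an error persists for about $n$ steps. Markovian errors can be handled by a modified method with batches \cite{markov}. For adversarial relative errors, the method of \cite{vasin} retains the full rate at error level $\mathcal O(\kappa^{-1/2})$. Our errors have size about $n^{-1/2}$, so that level would require $n\gtrsim\kappa$. We know of no earlier accelerated guarantee for \textsc{PN} with $1\ll n\ll\sqrt\kappa$ in this setting, and of no lower bound on its window.

Several of our tools are borrowed. Building a function from prescribed trajectories is standard in performance estimation \cite{taylor,goujaud}, and we use the extension theorem of \cite{wells,legruyer} for it. The mechanism of our example is that of Szilard's engine \cite{szilard}. For quadratics we combine a Lewis-type invariant \cite{lewis} with the perturbed test function method \cite{kushner}. Theorem~\ref{t:qlow} adapts the classical small-noise expansion of the Lyapunov exponent of a random oscillator \cite{apw,pastur}.

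\section{Preliminaries, requirements and notations}
We write $\norm\cdot$ for Euclidean and operator norms, and $\norm x_D^2=\ev{x,Dx}$. Conditional expectation given $\mathcal F_k$ is $\E_k$. As in \cite{source}, the letter $e$ is the floor of the preconditioner.

\subsection{Objective function}
\begin{assumption}\label{a:f}
The function $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}
\noindent We put $\kappa=L/\mu$, and denote the minimizer by $x^*$ and the minimum by $f^*$. Gradients are exact.

\subsection{Preconditioning}
At step $k$ the method receives a diagonal matrix $H_k$ and sets
\begin{equation}\label{e:ema}
D_k^s=\beta_2D_{k-1}^s+(1-\beta_2)H_k^s,\qquad [\hat D_k]_{ii}=\max\{e,[D_k]_{ii}\}.
\end{equation}
The exponent $s=1$ gives the linear rule of \cite{source}, and $s=2$ gives its quadratic rule.

\begin{assumption}[Unbiased estimates]\label{a:h}
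The matrices $H_k$ are adapted to a filtration $(\mathcal F_k)$, the matrix $D_{-1}$ is deterministic, and $\norm{H_k},\norm{D_{-1}}\le\Gamma$. There is a deterministic diagonal $\bar D\succeq2eI$ with $\E_{k-1}H_k^s=\bar D^s$ for all $k$. Outside a fixed set of at most $m$ coordinates, where $m\ge2$, we have $H_k^s=\bar D^s$.
\end{assumption}
One can always take $m=\max\{d,2\}$. The entries of $H_k$ may be negative and dependent. One example is Hutchinson's estimator $\operatorname{diag}(v_k\odot\nabla^2f(y)v_k)$ with Rademacher vectors $v_k$. It may be evaluated at a fixed point, or at the current point if the Hessian diagonal is the same at all query points. Another example is the estimation of second moments of features from random data rows.

We use the notation
\[
\chi=\frac\Gamma e,\qquad \delta=1-\beta_2=\frac1n,\qquad
\Delta_n=\min\Big\{\sqrt{\frac{\log m}{n^3}},\frac1n\Big\},\qquad
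n_*=\min\{(\kappa\log m)^{1/3},\sqrt\kappa\}.
\]
Thus $\Delta_{n_*}=\kappa^{-1/2}$. The positive constants $c,C,n_0$, and those hidden in $\mathcal O(\cdot)$ and $\asymp$, depend at most on $\chi$. They may change from line to line.

\section{Algorithm and Theoretical Results}
Algorithm~\ref{alg} is \textsc{PN} with the parameters of \cite[Theorem 2]{source}, written with two sequences. Our $x_k$ and $y_k$ are called $x_f^k$ and $x_g^k$ there.

\begin{algorithm}[h]
\caption{\textsc{Preconditioned Nesterov Method} \cite{source}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_{-1}=x_0$, $D_{-1}$, $\gamma=e/L$, $\xi=\sqrt{\chi\kappa}$, $\beta_1=(\xi-1)/(\xi+1)$
\FOR{$k=0,1,2,\ldots$}
\STATE $y_k=x_k+\beta_1(x_k-x_{k-1})$
\STATE receive $H_k$ and compute $\hat D_k$ by \eqref{e:ema}
\STATE $x_{k+1}=y_k-\gamma\hat D_k^{-1}\nabla f(y_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first theorem says that noise costs at most $\mathcal O(\Delta_n)$ per step in the exponent.
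\begin{gb}
\begin{theorem}\label{t:up}
Under Assumptions \ref{a:f} and \ref{a:h}, for all $n\ge1$ and $K\ge1$,
\[
\E[f(x_K)-f^*]\le C\exp\Big(-\frac K\xi+CK\Delta_n\Big)\,(f(x_0)-f^*).
\]
\end{theorem}
\end{gb}
The second says that this cost is attained. It bounds the expected logarithm of the error, so the growth is not produced by rare events.
\begin{gb}
\begin{theorem}\label{t:low}
Let $\chi\ge3$, $m\ge2$, $s\in\{1,2\}$ and $n_0\le n\le c\,n_*$. For every $K$ there is a finite-dimensional instance that satisfies Assumptions \ref{a:f} and \ref{a:h} with these $\kappa,\chi,m,s$ and with independent $H_k$, on which
\[
\E\log\frac{\norm{x_k-x^*}}{\norm{x_0-x^*}}\ge c\,k\Delta_n-C\log n\qquad\text{for all }k\le K.
\]
For $m=2$ and $s=1$, the instance can be chosen so that $H_k=\operatorname{diag}(v_k\odot\nabla^2f(y_k)v_k)$ with independent Rademacher vectors $v_k$.
\end{theorem}
\end{gb}
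The function in Theorem~\ref{t:low} is deterministic and is fixed before the noise is drawn. Together, the two theorems locate the critical window.
\begin{gb}
\begin{corollary}
Fix $\chi\ge3$. If $n\ge Cn_*$, then Algorithm~\ref{alg} reaches $\E[f(x_K)-f^*]\le\varepsilon(f(x_0)-f^*)$, for $\varepsilon\le1/2$, within $K=\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ iterations. If $n_0\le n\le cn_*$, then its worst-case expected relative error tends to infinity exponentially in $K$.
\end{corollary}
\end{gb}
We turn to quadratics. For convenience we assume that $\mu$ and $L$ have a factor of two to spare.
\begin{gb}
\begin{theorem}\label{t:qup}
Let $f$ be quadratic with $2\mu I\preceq\nabla^2f\preceq\frac L2I$, let Assumption~\ref{a:h} hold, and let $n\ge n_0$. Then, for all $K\ge1$,
\[
\E[f(x_K)-f^*]\le C\sqrt\kappa\,\exp\Big(-\frac K\xi+\frac{CK\log m}{n^2}\Big)\,(f(x_0)-f^*).
\]
In particular, the rate is accelerated for $n\ge C\kappa^{1/4}\sqrt{\log m}$.
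\end{theorem}
\end{gb}
\begin{gb}
\begin{theorem}\label{t:qlow}
Let $\chi\ge12$ and $n_0\le n\le c\kappa^{1/4}$. There is an instance of Theorem~\ref{t:qup} with $d=1$, $s=1$, $x^*=0$ and i.i.d.\ $H_k$, on which
\[
\E\log\frac{\max\{|x_K|,|x_{K-1}|\}}{|x_0|}\ge\frac K{20n^2}\qquad\text{for all }K\ge n^3.
\]
\end{theorem}
\end{gb}

\section{Discussion of the results}
\begin{enumerate}
\item \textbf{Three exponents.} The method dissipates energy at a rate of order $\kappa^{-1/2}$. The metric moves by $1/n$ per step, and charging all of this gives the window $\kappa^{1/2}$. Only the predictable part of the motion matters. That part is the relaxation, at rate $1/n$, of a fluctuation of size $\sqrt{\log m/n}$, which gives $(\kappa\log m)^{1/3}$. On a quadratic, the first-order effect of the relaxation cancels as well, and this gives the exponent $1/4$.

\item \textbf{The hard function.} The trajectory first stays out of the noisy coordinates while a fluctuation builds up. It then probes them with a tiny displacement, and the function amplifies the response. Finally it moves kinetic energy into coordinates where $D_k$ is below its mean. Since $D_k$ acts as a mass, its return to the mean adds energy.

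\item \textbf{The condition in \cite{source}.} Our examples satisfy $eI\preceq D_k\preceq\Gamma I$. Hence the condition on $\beta_2$ in the proof of \cite[Theorem 2]{source} cannot be dropped from the statement. Under Assumption~\ref{a:h}, its order $\sqrt\kappa$ is necessary exactly when $\log m\gtrsim\sqrt\kappa$.

\item \textbf{Scope.} The lower bounds concern Algorithm~\ref{alg}, not all methods. We do not optimize the dependence on $\chi$. Theorem~\ref{t:up} allows a slowly moving mean (Remark~\ref{r:move}), but it does not cover arbitrary gradient-based $H_k$. In Theorem~\ref{t:low}, the number of noise-free coordinates grows with $K$, and the variance of $H_k$ is periodic in time.
\end{enumerate}

\section{Conclusion}
With unbiased estimates and a fixed number of noisy entries, \textsc{PN} needs an averaging window of order $\kappa^{1/3}$ on smooth strongly convex functions, and of order $\kappa^{1/4}$ on quadratics. We leave open whether Theorem~\ref{t:low} holds with identically distributed estimates, and whether the factor $\log m$ in Theorem~\ref{t:qup} can be removed.

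\newpage
\appendix
\section{Supplementary materials}
We use three known facts. The first is Nesterov's one-step inequality in the fixed metric $\hat D_k$, which needs no condition on $\beta_2$.
\begin{proposition}[{\cite[Lemma 4]{source}}]\label{p:step}
Let $z_k=x_{k-1}+\xi(x_k-x_{k-1})$ and $\Psi_k(D)=\norm{z_k-x^*}_D^2+\frac{2\Gamma}\mu(f(x_k)-f^*)$. If Assumption~\ref{a:f} holds and $eI\preceq\hat D_k\preceq\Gamma I$, then $\Psi_{k+1}(\hat D_k)\le(1-1/\xi)\Psi_k(\hat D_k)$.
\end{proposition}
\begin{proposition}[see \cite{jn}]\label{p:lp}
For $p\ge2$, the function $\psi=\norm\cdot_p^2$ satisfies $\psi(a+u)\le\psi(a)+\ev{\nabla\psi(a),u}+(p-1)\psi(u)$ and $|\ev{\nabla\psi(a),u}|\le2\norm a_p\norm u_p$.
\end{proposition}
\begin{proposition}[\cite{wells,legruyer}]\label{p:ext}
Consider finitely many triples $(y,w,\phi)$, where $y,w$ lie in a real Hilbert space and $\phi\in\mathbb R$. Suppose that all pairs satisfy
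\[
\phi'-\phi-\tfrac12\ev{w+w',y'-y}\le\tfrac M4\norm{y-y'}^2-\tfrac1{4M}\norm{w-w'}^2 .
\]
Then some function $\varphi$ with $M$-Lipschitz gradient has $\varphi(y)=\phi$ and $\nabla\varphi(y)=w$ for every triple.
\end{proposition}

\subsection{Proof of the upper bound (Theorem \ref{t:up})}\label{s:up}
Dividing $D_k,H_k,e,\Gamma$ by $e$ does not change the iterates, so let $e=1$. Let $\eta_k$ be the diagonal of $D_k^s-\bar D^s$, and let $|\cdot|$ be the maximum norm. Then
\begin{equation}\label{e:eta}
|\eta_k|\le C,\qquad|\eta_{k+1}-\eta_k|\le C\delta,\qquad\E_k\eta_{k+1}=(1-\delta)\eta_k .
\end{equation}
Moreover $\hat D_k=\mathcal D(\eta_k)$, where $\mathcal D(\eta)=\max\{1,\bar D^s+\eta\}^{1/s}$ on the diagonal. The map $\mathcal D$ is $1$-Lipschitz. Since $\bar D\succeq2I$, it has bounded second derivatives on $\{|\eta|<1\}$.

\begin{gb}
\begin{lemma}[Auxiliary lemma]\label{l:aux}
Let $q\in\{1,2\}$. Let $V_k\ge0$ be adapted, with $V_0\le\bar V$ for a constant $\bar V$, and suppose that
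\[
|V_{k+1}-\E_kV_{k+1}|\le C_1\delta\,\E_kV_{k+1},\qquad
\E_kV_{k+1}\le\exp\big(-\tfrac1\xi+C_1\delta^2+C_1\delta|\eta_k|^q\big)V_k .
\]
Then, for $\delta\le c$ and with constants that also depend on $C_1$,
\[
\E V_K\le C\exp\big(-K/\xi+CK\delta(\delta\log m)^{q/2}\big)\bar V .
\]
\end{lemma}
\end{gb}
\begin{proof}
We have $\E_kV_{k+1}^2\le(1+C_1^2\delta^2)(\E_kV_{k+1})^2$. Put $R_K=2C_1\delta\sum_{0\le k<K}|\eta_k|^q$. Then $V_K^2\exp(2K/\xi-CK\delta^2-R_K)$ is a supermartingale. By the Cauchy--Schwarz inequality,
\[
\E V_K\le\bar V\exp(-K/\xi+CK\delta^2)\,(\E\exp R_K)^{1/2}.
\]
Write $\eta_k=\beta_2^{k+1}\eta_{-1}+\tilde\eta_k$. Then $\tilde\eta_{-1}=0$, and $\tilde\eta_{k+1}-\beta_2\tilde\eta_k$ is a martingale difference of size $\mathcal O(\delta)$ supported on $m$ coordinates. Take $p=2+\log m$, so that $|\cdot|\le\norm\cdot_p\le3|\cdot|$ on such vectors, and put $\psi_k=\norm{\tilde\eta_k}_p^2$. Proposition~\ref{p:lp} and Hoeffding's lemma give, for $0<\theta\le c/\delta$,
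\[
\log\E_k\exp(\theta\psi_{k+1})\le\theta(1-\delta)\psi_k+C\theta^2\delta^2\psi_k+C\theta p\delta^2
\le\theta\psi_k-\tfrac12\theta\delta\psi_k+C\theta p\delta^2 .
\]
Iterating, we obtain $\E\exp(\frac12\theta\delta\sum_{k<K}\psi_k)\le\exp(C\theta p\delta^2K)$.

For $q=2$, use $|\eta_k|^2\le2\psi_k+C\beta_2^{k+1}$ and $\theta=8C_1$. For $q=1$, use $|\eta_k|\le\tau+\psi_k/\tau+C\beta_2^{k+1}$ with $\tau=\sqrt{p\delta}$, and $\theta=4C_1/\tau$. Both values of $\theta$ are admissible for small $\delta$. Since $\delta\sum_k\beta_2^{k+1}\le1$, in both cases $\E\exp R_K\le C\exp(CK\delta(p\delta)^{q/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:up}]
Let $V_k=\Psi_k(\hat D_k)$. Strong convexity gives $V_0\le\frac{4\Gamma}\mu(f(x_0)-f^*)$. The quantity $\Psi_{k+1}(\hat D_k)$ is $\mathcal F_k$-measurable, and by \eqref{e:eta},
\[
V_{k+1}=(1+\mathcal O(\delta))\Psi_{k+1}(\hat D_k).
\]
With Proposition~\ref{p:step}, this proves the theorem with $1/n$ in place of $\Delta_n$. That bound also covers bounded $n$. For small $\delta$, the same identity gives the first hypothesis of Lemma~\ref{l:aux}.

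Next, $\norm{\E_k\hat D_{k+1}-\hat D_k}\le C(\delta|\eta_k|+\delta^2)$. For $|\eta_k|\le\frac12$ this follows from Taylor's formula and \eqref{e:eta}. Otherwise it follows from the Lipschitz bound. As $z_{k+1}$ is $\mathcal F_k$-measurable,
\[
\E_kV_{k+1}\le(1+C\delta|\eta_k|+C\delta^2)(1-1/\xi)V_k .
\]
Lemma~\ref{l:aux} with $q=1$ completes the proof.
\end{proof}

\begin{remark}\label{r:move}
Suppose instead that $\E_{k-1}H_k^s=\bar D_k^s$, where $\bar D_k\succeq2eI$ is predictable and $\norm{\bar D_{k+1}^s-\bar D_k^s}\le\nu e^s$. Define $\eta_k$ as the diagonal of $D_k^s-\bar D_{k+1}^s$. Its decomposition acquires one more term, of size at most $\nu/\delta$. The same proof then gives Theorem~\ref{t:up} with $\Delta_n+\nu$ in place of $\Delta_n$.
\end{remark}

\subsection{Proof of the lower bound (Theorem \ref{t:low})}
We prescribe a trajectory for every outcome of the noise. We then show that a single function produces all of these trajectories.

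\paragraph{Parameters.} Put
\[
N=\lceil n\rceil,\qquad T=N^{1/5},\qquad h=T/N,\qquad r=\min\{\lfloor\log_2m\rfloor,N\},
\]
so that $N\Delta_n\asymp\sqrt{r/N}$. Take $e=\frac12$, $\Gamma=\chi/2$, $L=1/(2h^2)$, $\mu=L/\kappa$ and $\bar D=D_{-1}=I$. Then $\gamma=h^2$.

We fix three small absolute constants $b_0,b,c_0$, in this order, and then take $n_0$ large. In this subsection $c$ and $C$ may depend on $b_0$, but not on $b$ or $c_0$. The symbol $o(1)$ refers to $N\to\infty$ and is uniform in time and in the noise. Assume $n\le c_0n_*$. Then $\mu\le\frac12$, $L\ge\frac32$, and $1-\beta_1\le2\kappa^{-1/2}\le2c_0\Delta_n$. Therefore $\epsilon_0=h+(1-\beta_1)/h$ satisfies
\begin{equation}\label{e:loss}
T\epsilon_0\le N^{-3/5}+2c_0N\Delta_n\le b .
\end{equation}

\paragraph{The space.} Let $\Sigma=\{\sigma\in\{\pm1\}^r:\sigma_1=1\}$. We work in the orthogonal sum of the following spaces, regarded as a real Hilbert space:
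\begin{itemize}
\item the \emph{clock space}, complex $L^2([1,1+b_0])$ with the uniform probability measure;
\item a \emph{noisy line} $\mathbb C\mathbf n_\sigma$ for each $\sigma\in\Sigma$, which makes $2^r\le m$ real coordinates;
\item a \emph{memory line} $\mathbb C\mathbf m_\nu$ for each finite sequence $\nu$ of vectors in $\mathbb Z^r$;
\item a line $\mathbb R\mathbf z$, used only to start the method.
\end{itemize}
Let $A$ be multiplication by $\omega^2$ on the clock space and the identity elsewhere. The unit vectors $\mathbf c(t)=(\omega\mapsto\exp(\ii\omega t))$ satisfy
\begin{equation}\label{e:clock}
\ddot{\mathbf c}=-A\mathbf c,\qquad\norm{\mathbf c(t)-\mathbf c(t')}\ge c\min\{1,|t-t'|\}.
\end{equation}
For $|t-t'|\ge1$ the inequality holds because the complex inner product of the two vectors has modulus $|\sin u|/|u|$, where $u=b_0(t-t')/2$.

\paragraph{The noise.} Round $j\ge0$ consists of the steps $3Nj\le k<3N(j+1)$. It has three phases of $N$ steps each: \emph{charge}, \emph{read} and \emph{pump}. Split the charge phase into $r$ blocks of length at least $\lfloor N/r\rfloor$. Let $\varepsilon_k$ be independent uniform signs. If $k$ is step $l\in\{0,\dots,N-1\}$ of a charge phase and lies in block $i$, put
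\[
H_k^s=1+b\beta_2^l\sigma_i\varepsilon_k\qquad\text{on }\mathbb C\mathbf n_\sigma .
\]
At all other steps, and on all other coordinates, $H_k=1$. Assumption~\ref{a:h} holds, $\norm{D_k-I}\le b$, and $\hat D_k=D_k$.

Let $S^j\in\mathbb Z^r$ be the vector of block sums of the signs in round $j$. We call $(S^0,S^1,\dots)$ the \emph{path}. At $l$ steps after the start of the read phase, for $0\le l<2N$, the matrix $D_k$ acts on $\mathbb C\mathbf n_\sigma$ as
\begin{equation}\label{e:d}
d_{\sigma,l}=(1+\beta_2^l\eta_\sigma^j)^{1/s},\qquad
\eta_\sigma^j=\beta_2^{3N}\eta_\sigma^{j-1}+b\delta\beta_2^N\ev{\sigma,S^j},\qquad\eta_\sigma^{-1}=0.
\end{equation}
Put $a_j=\max_\sigma(-\eta_\sigma^j)_+\le b$. The vector $\eta^{j-1}$ is centered and independent of $S^j$, and $\beta_2^N\asymp1$. Also, $\max_\sigma(-\ev{\sigma,S^j})=\norm{S^j}_1$ whenever $S^j_1\le0$. Jensen's inequality, symmetry and Khintchine's inequality give
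\begin{equation}\label{e:gain}
\E a_j\ge\tfrac12b\delta\beta_2^N\,\E\norm{S^j}_1\ge cb\sqrt{r/N}.
\end{equation}

\paragraph{A curve for each path.} Step $k$ corresponds to time $t=kh$, so each phase lasts $T$. Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. Below, $\zeta$ is evaluated at the elapsed fraction of the current phase. Define
\[
X(t)=\rho(t)\big(\mathbf c(t)+\exp(\ii t)U(t)\big).
\]
In round $j$, with $\nu=(S^0,\dots,S^{j-1})$ and $\nu'=(\nu,S^j)$, the scale $\rho$ and the unit vector $U$ are
\[
\begin{array}{llll}
\text{charge:}&\rho=\rho_{j-1}+\zeta\cdot(\rho_j-\rho_{j-1}),&U=\mathbf m_\nu;\\[2pt]
\text{read:}&\rho=\rho_j,&U=\cos\alpha\,\mathbf m_\nu+\sin\alpha\,\mathbf m_{\nu'},&\alpha=\dfrac\pi2\,\dfrac{N^{9\zeta}-1}{N^9-1};\\[8pt]
\text{pump:}&\rho=\rho_j,&U=\cos\psi\,\mathbf m_{\nu'}+\sin\psi\,\mathbf n_{\sigma(j)},&\psi=\zeta(1-\zeta)\mathbf 1\{a_j>0\}.
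\end{array}
\]
Here $\sigma(j)$ minimizes $\eta_\sigma^j$. We set $\rho_{-1}=\rho_0=1$ and extend the first phase to $t<0$.

During a pump phase, let $D(t)$ act on $\mathbb C\mathbf n_{\sigma(j)}$ by \eqref{e:d} with real $l$. In all other cases let it act as the identity. Its jumps play no role, because $X$ has no noisy component near those times. Put
\begin{gather*}
Y(t)=X(t)+\beta_1(X(t)-X(t-h)),\qquad G(t)=h^{-2}D(t)(Y(t)-X(t+h)),\qquad W=G-AY,\\
\dot\Phi=\ev{W,\dot Y},\qquad
\mathcal E=\tfrac12\ev{AY,Y}+\Phi+\tfrac12\ev{D\dot X,\dot X}.
\end{gather*}
Let $\lambda=1+\ev{A\mathbf c,\mathbf c}$, which does not depend on $t$. Choose $\Phi(0)$ so that $\mathcal E(0)=\lambda$, and define the later scales by $\lambda\rho_j^2=\mathcal E(3Tj)$. This is not circular, since $\rho=\rho_{j-1}$ near time $3Tj$.

\begin{gb}
\begin{lemma}[Ascent lemma]\label{l:asc}
On every path, $\rho_{j+1}/\rho_j=1+\mathcal O(b)$, and
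\[
\norm W+\norm{\dot W}\le Cb\rho,\qquad|\Phi|\le Cb\rho^2,\qquad\log(\rho_{j+1}/\rho_j)\ge ca_j-CT\epsilon_0 .
\]
\end{lemma}
\end{gb}
\begin{proof}
Assume inductively that $\rho_j/\rho_{j-1}\in[\frac12,2]$, and consider round $j$. The derivatives of $\rho/\rho_j$ and of $U$ of orders one to four are $\mathcal O(\log N/T)=o(1)$. Hence $X$ and its first four derivatives are $\mathcal O(\rho)$, while $\ddot X+AX$ and its derivative are $o(\rho)$. Since $1-\beta_1=o(h)$ and $\dot D=o(1)$, Taylor's formula gives
\begin{equation}\label{e:taylor}
Y(t)=X(t+h)+\mathcal O(h^2\rho),\qquad\dot Y=\dot X+\mathcal O(h\rho),\qquad G=-D\ddot X+\mathcal O(\epsilon_0\rho),
\end{equation}
and $\dot G=-D\dddot X+o(\rho)$. Therefore $W=(D-I)X+o(\rho)$ and $\dot W=(D-I)\dot X+o(\rho)$. This proves the bound on $W$ and $\dot W$. Next,
\[
\dot{\mathcal E}=\ev{G,\dot Y}+\ev{D\ddot X,\dot X}+\tfrac12\ev{\dot D\dot X,\dot X}
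=\tfrac12\ev{\dot D\dot X,\dot X}+\mathcal O(\epsilon_0\rho^2).
\]
The first term on the right vanishes outside the pump phase, and also when $a_j=0$. Otherwise $\dot D\asymp a_j/T$ on the selected line. The component of $\dot X$ on that line has modulus between $\rho_j\sin\psi$ and $C\rho_j$. So this term is nonnegative, and its integral over the round is $\asymp a_j\rho_j^2$.

By \eqref{e:loss}, $\mathcal E=\lambda\rho_j^2(1+\mathcal O(b))$ throughout the round. Both claims on $\rho_{j+1}/\rho_j$ follow, and for small $b$ the induction continues. Finally, $\mathcal E-\Phi=\lambda\rho^2(1+\mathcal O(b))$ by the definition of $X$, and $\rho=\rho_j(1+\mathcal O(b))$. This bounds $\Phi$.
\end{proof}

\paragraph{The probe.} The curves branch according to $S^j$, but a function can react only to the point at which it is queried. We add a small perturbation that makes $S^j$ visible in this point. It uses the scalar recursion
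\begin{equation}\label{e:q}
q_{l+1}=(1-h^2/d_l)\big(q_l+\beta_1(q_l-q_{l-1})\big).
\end{equation}
With $M_l=d_l/h^2-1$, direct expansion gives
\begin{equation}\label{e:qen}
q_{l+1}^2+M_l(q_{l+1}-q_l)^2=(1-h^2/d_l)\big(q_l^2+M_l\beta_1^2(q_l-q_{l-1})^2\big).
\end{equation}
Let $\Sigma_0\subset\Sigma$ consist of the $r$ patterns with at most one negative entry. They form a basis of $\mathbb R^r$. For $\sigma\in\Sigma_0$, put $q_{\sigma,0}=0$ and $q_{\sigma,1}=-N^{-5}/d_{\sigma,0}$, and continue by \eqref{e:q} with $d_l=d_{\sigma,l}$. The sequence $M_l$ is monotone and varies by a factor of at most two. Hence \eqref{e:qen} gives $|q_{\sigma,l}|\le CN^{-5}/h$.

If $k$ is $l$ steps after the start of the read phase of round $j$, with $1\le l\le N$, put
\[
\tilde x_k=X(kh)+\rho_j\sum_{\sigma\in\Sigma_0}q_{\sigma,l}\,\mathbf n_\sigma+\rho_jN^{-9}\mathbf 1\{l\ge2\}\exp(\ii kh)\,\mathbf m_{\nu'} .
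\]
For all other $k\ge0$, put $\tilde x_k=X(kh)$. For $k\ge1$, define a triple by
\[
\tilde y_k=\tilde x_k+\beta_1(\tilde x_k-\tilde x_{k-1}),\qquad
w_k=h^{-2}D_k(\tilde y_k-\tilde x_{k+1})-A\tilde y_k,\qquad\phi_k=\Phi(kh).
\]
The triple depends only on the path, because $\tilde y_k-\tilde x_{k+1}$ has no noisy component during charge phases. Since $\sqrt rN^{-5}/h\le h^4$,
\begin{equation}\label{e:pert}
\tilde y_k=Y(kh)+\mathcal O(h^4\rho),\qquad w_k=W(kh)+\mathcal O(h^2\rho).
\end{equation}

\begin{gb}
\begin{lemma}[Interpolation lemma]\label{l:int}
Any two of these triples $(y,w,\phi)$ and $(y',w',\phi')$, from any paths and any steps, satisfy
\begin{equation}\label{e:comp}
\norm{w-w'}\le Cb\norm{y-y'},\qquad|\phi'-\phi-\ev{w,y'-y}|\le Cb\norm{y-y'}^2 .
\end{equation}
\end{lemma}
\end{gb}
\begin{proof}
Let $t,t'$ be the times of the triples and $\rho,\rho'$ their scales. Call the pair \emph{far} if $\norm{y-y'}\ge c\max\{\rho,\rho'\}$. Far pairs satisfy \eqref{e:comp} by Lemma~\ref{l:asc} and \eqref{e:pert}.

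For unit vectors $u,u'$ we have $\norm{\rho u-\rho'u'}\ge\frac12\max\{\rho,\rho'\}\norm{u-u'}$. Apply this to the clock components. If $t\ne t'$, then $|t-t'|\ge h$, so \eqref{e:clock} and \eqref{e:taylor} give
\begin{equation}\label{e:sep}
\norm{y-y'}\ge c\max\{\rho,\rho'\}\min\{1,|t-t'|\}.
\end{equation}
Pairs with $|t-t'|\ge1$ are therefore far. Three cases remain.

\emph{Case 1: the same path, and $0<|t-t'|<1$.} We have $\norm{\dot W}\le Cb\rho$, $\norm{\dot Y}\le C\rho$ and $\dot\Phi=\ev{W,\dot Y}$. With \eqref{e:pert}, the left sides of \eqref{e:comp} are at most $Cb\rho|t-t'|$ and $Cb\rho^2|t-t'|^2$. Now use \eqref{e:sep}.

\emph{Case 2: the same time.} Let the paths first differ in $S^j$. Let $l$ be the number of steps since the start of the read phase of round $j$. If $l\le0$, the triples coincide. For $l=0$ this uses that the $\mathbf n_\sigma$-coordinate of $w$, for $\sigma\in\Sigma_0$, equals $\rho_jN^{-5}h^{-2}$ on both paths. If $l\ge N$, the memory components of the two curves are orthogonal, with norms at least $\rho/2$ and $\rho'/2$. The pair is then far.

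Let $1\le l<N$. Up to time $t+h$, the two curves differ only by the exchange of their new memory lines. Hence $\phi=\phi'$. By \eqref{e:q}, $w$ and $w'$ vanish on the noisy lines. Outside the noisy lines and the two new memory lines, $y$ agrees with $y'$ and $w$ agrees with $w'$. Let $w^{\rm new}$ be the coordinate of $w$ on its new memory line; it is the same number for $w'$. It suffices to show that
\[
|w^{\rm new}|=o(1)\norm{y-y'}.
\]

For $l\in\{1,2\}$ we have $|w^{\rm new}|\le C\rho N^{-9}h^{-2}\le C\rho N^{-7}$. For $\sigma\in\Sigma_0$, the $\mathbf n_\sigma$-coordinate of $y$ is $-\rho N^{-5}F_l$, where
\[
F_1=\frac{1+\beta_1}{d_{\sigma,0}},\qquad F_2=\frac{(1+\beta_1)^2(1-h^2/d_{\sigma,1})-\beta_1}{d_{\sigma,0}} .
\]
As functions of $\eta_\sigma^j\in[-b,b]$, both have derivative at most $-c$. Since $\Sigma_0$ is a basis, for some $\sigma\in\Sigma_0$ the integer $\ev{\sigma,S^j}$ differs between the paths. By \eqref{e:d}, the two values of $\eta_\sigma^j$ then differ by at least $cb/N$. Thus $\norm{y-y'}\ge cb\rho N^{-6}$, as required.

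For $3\le l<N$, the new memory coordinate of $\tilde x$ at steps $l-1,l,l+1$ is $\rho g(t)\exp(\ii t)$, where $g=N^{-9}+\sin\alpha\asymp N^{9\zeta-9}$. The first four derivatives of $g$ are $\mathcal O(g\log N/T)=o(g)$. Taylor's formula gives $w^{\rm new}=o(\rho g)$. On this line, $y$ has modulus at least $\rho g/2$, while $y'$ vanishes.

\emph{Case 3: different paths, and $0<|t-t'|<1$.} Let $(y'',w'',\phi'')$ be the triple at time $t$ on the second path. By \eqref{e:sep}, $\norm{y'-y''}\le C\rho'|t-t'|\le C\norm{y-y'}$. Hence also $\norm{y-y''}\le C\norm{y-y'}$. Cases 1 and 2 give the first inequality in \eqref{e:comp}. They also bound both brackets in
\[
\phi'-\phi-\ev{w'',y'-y}=[\phi'-\phi''-\ev{w'',y'-y''}]-[\phi-\phi''-\ev{w'',y-y''}].
\]
Replacing $w''$ by $w$ on the left costs at most $Cb\norm{y-y'}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low}]
\emph{Starting from rest.} Let $q_k$ solve \eqref{e:q} with $d_k=1$ and $q_{-1}=q_0=1$. Put $x_k=\tilde x_k+h^{-4}q_k\mathbf z$ for $k\ge0$, put $x_{-1}=x_0$, and define $y_k$ as in Algorithm~\ref{alg}. For $k\ge1$ we have
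\begin{equation}\label{e:w}
w_k=h^{-2}D_k(y_k-x_{k+1})-Ay_k ,
\end{equation}
because the $\mathbf z$-coordinate of the right side vanishes. The added coordinate only increases distances, so the triples $(y_k,w_k,\phi_k)$ still satisfy \eqref{e:comp}.

Define $w_0$ by \eqref{e:w}, and put $\phi_0=0$. This triple is common to all paths, and $\norm{w_0}\le C/h$. The $\mathbf z$-coordinate of $h^4y_k$ is $q_{k+1}/(1-h^2)$. It equals $1$ for $k=0$ and $1-(1+\beta_1)h^2$ for $k=1$. By \eqref{e:qen}, it is at most $\sqrt{1-h^2}$ for $k\ge2$. Together with the clock component, this gives $\norm{y_k-y_0}\ge c(h^{-2}+\rho(kh))$ for $k\ge1$. So \eqref{e:comp} also holds for pairs that involve step $0$. We may add the triple $(0,0,0)$ as well, since $\norm{y_0}\ge h^{-4}$ and $\norm{y_k}\ge c\rho(kh)$.

\emph{The function.} There are finitely many triples with $k\le K$. By \eqref{e:comp}, Proposition~\ref{p:ext} applies with $M=Cb$ and yields a function $\varphi$. Put $f(y)=\frac12\ev{Ay,y}+\varphi(y)$. Restrict $f$ to the real span of the noisy lines and of all $y_k$ and $\nabla f(y_k)$, over all paths and all $k\le K$. Choose an orthonormal basis of this span that contains all $\mathbf n_\sigma$ and $\ii\mathbf n_\sigma$. In this basis, each $H_k$ is diagonal.

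The gradient of $f-\frac12\norm\cdot^2$ is Lipschitz with constant $\Lambda=3b_0+Cb\le\frac12$. So Assumption~\ref{a:f} holds, and $x^*=0$. By \eqref{e:w} and induction, Algorithm~\ref{alg} produces exactly the points $x_k$ of the realized path.

\emph{Growth.} Combine Lemma~\ref{l:asc}, \eqref{e:gain} and \eqref{e:loss}. For small $c_0$ and large $n_0$, we get $\E\log(\rho_{j+1}/\rho_j)\ge cbN\Delta_n$. If $k$ lies in round $j$, then $\norm{x_k}\ge\rho_j/2$ and $j\ge k/(3N)-1$. Since $\norm{x_0}\le2h^{-4}$, the stated bound follows.

\emph{Hutchinson's estimator.} Let $m=2$ and $s=1$, so that there is one noisy line. Let $J$ exchange its two real coordinates and vanish elsewhere. Put $b_k=b\beta_2^l$ at step $l$ of a charge phase, and $b_k=0$ otherwise. Query points of different steps are distinct. For each query point $y=y_k$, let $P_y$ be the quadratic with Hessian $I+b_kJ$ that has the same value and gradient as $f$ at $y$. Replace $f$ by
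\[
f+\sum_y\big(1-\zeta(\norm{\cdot-y}/\varrho)\big)(P_y-f).
\]
Here $\varrho$ is so small that the balls of radius $\varrho$ around the query points are disjoint and avoid $0$. Each $P_y-f$ vanishes to first order at $y$ and has a $(\Lambda+b)$-Lipschitz gradient. By the product rule, $\Lambda$ grows by at most a universal factor, independent of $b_0$, $\varrho$ and the dimension. It stays below $\frac12$ for small $b_0$ and $b$.

The gradients at the query points are unchanged, and now $\nabla^2f(y_k)=I+b_kJ$. Hutchinson's estimator equals $1+b_kv_{k,1}v_{k,2}$ on the two noisy coordinates and $1$ elsewhere. This is our $H_k$, with $\varepsilon_k=v_{k,1}v_{k,2}$.
\end{proof}

\subsection{Proof of the upper bound for quadratics (Theorem \ref{t:qup})}
We keep the normalization $e=1$ and the symbols $\eta_k,\mathcal D$ from Section~\ref{s:up}. The potential comes from the following matrix equation.
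\begin{gb}
\begin{lemma}[Auxiliary lemma]\label{l:ric}
Let $\Omega\succ0$ be real symmetric. For every complex matrix $E$ with $\norm E<1$, the equation
\begin{equation}\label{e:ric}
Y\Omega Y+\ii(\Omega Y+Y\Omega)+\Omega^{1/2}E\Omega^{1/2}=\delta Y
\end{equation}
has a unique solution with $\norm Y<1$. The solution is holomorphic in $E$, satisfies $\norm Y\le\norm E$, and is symmetric when $E$ is.
\end{lemma}
\end{gb}
\begin{proof}
Let $Y$ be a solution with $t=\norm Y<1$. Take unit vectors with $Yv=tu$ and $u^*Y=tv^*$, and put $P=\norm{\Omega^{1/2}u}$ and $Q=\norm{\Omega^{1/2}v}$. Multiply \eqref{e:ric} by $u^*$ and $v$, and take imaginary parts. This gives $t(P^2+Q^2)\le(t^2+\norm E)PQ$. Hence $t\le2t-t^2\le\norm E$.

If $\norm Y<1$, the numerical range of $\Omega^{1/2}(\ii I+Y)\Omega^{1/2}$ lies in the open upper half-plane. So do the spectra of $(\ii I+Y)\Omega$ and $\Omega(\ii I+Y)$. For $\norm Y,\norm{Y'}<1$, the Sylvester operator
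\[
U\mapsto(\ii I+Y)\Omega U+U\Omega(\ii I+Y')-\delta U
\]
is therefore invertible. It annihilates the difference of two solutions, which proves uniqueness and hence symmetry. For $Y'=Y$ it is the linearization of \eqref{e:ric}. By the implicit function theorem, the set of solvable $E$ is open and the solution is holomorphic. This set contains $0$, and it is closed in the open unit ball because $\norm Y\le\norm E$. It is thus the whole ball.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:qup}]
\emph{Step 1: an implicit form of the method.} Let $A=\nabla^2f$ and $a=1/(\xi-1)$, so that $1/\beta_1=1+2a$. Put $u_k=A^{1/2}(x_k-x^*)$ and
\[
N(\eta)=\gamma A^{1/2}(\mathcal D(\eta)-\gamma A)^{-1}A^{1/2},\qquad B(\eta)=N(\eta)/\beta_1-a^2I .
\]
The method reads $(I+N(\eta_k))u_{k+1}=u_k+\beta_1(u_k-u_{k-1})$. Put $p_k=u_k-u_{k-1}+au_k$, and in this proof let $z_k=(u_k,p_k)$. Then
\begin{equation}\label{e:impl}
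z_{k+1}-z_k=J_{\eta_k}z_{k+1}-az_{k+1},\qquad J_\eta(u,p)=(p,-B(\eta)u).
\end{equation}
The bounds on $A$ give $\frac12I\preceq\mathcal D-\gamma A\preceq\chi I$ and $N/\beta_1\succeq2a^2I$. Hence $c\gamma A\preceq B(\eta)\preceq C\gamma A$ on the range of the process $\eta_k$.

Put $\Omega=B(0)^{1/2}$ and $E(\eta)=\Omega^{-1}(B(\eta)-B(0))\Omega^{-1}$. Since $\norm{(\gamma A)^{1/2}\Omega^{-1}}\le C$, the map $E$ is $C$-Lipschitz from the maximum norm to the operator norm. Its second derivative is bounded by $C$ for $|\eta|\le\frac12$. Fix a constant $r_0\le\frac16$ such that $\norm{E(\eta)}\le\frac12$ for $|\eta|\le3r_0$.

\emph{Step 2: the potential.} For a quadratic form $Q$, let $\mathcal J_\eta Q(z)=\ev{\nabla Q(z),J_\eta z}$. Error terms in this step are measured in units of $\ev{\Omega u,u}+\ev{\Omega^{-1}p,p}$. The form
\[
Q^0_\eta(z)=\ev{B(\eta)^{1/2}u,u}+\ev{B(\eta)^{-1/2}p,p}
\]
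satisfies $\mathcal J_\eta Q_\eta^0=0$. We have $B(\eta')\preceq(1+C|\eta-\eta'|)B(\eta)$. By operator monotonicity of the square root, $Q_\eta^0\asymp1$ and $Q_\eta^0$ is $C$-Lipschitz in $\eta$.

For $|\eta|\le3r_0$, let $Y=Y(\eta)$ solve \eqref{e:ric} with $E=E(\eta)$. By Lemma~\ref{l:ric} and Cauchy's estimates, the first two derivatives of $Y(\eta)$ are bounded by $C$, and $Y(0)=0$. Put
\[
Z=\Omega^{1/2}(\ii I+Y)\Omega^{1/2},\qquad w=p-Zu,\qquad Q_\eta^1(z)=\mathcal V(Y,z):=w^*(\Imag Z)^{-1}w .
\]
In the variables $\tilde u=\Omega^{1/2}u$ and $\tilde p=\Omega^{-1/2}p$, we have $\mathcal V=\norm{(I+\Imag Y)^{-1/2}(\tilde p-(\ii I+Y)\tilde u)}^2$. So for symmetric $Y$ with $\norm Y\le\frac12$, we have $\mathcal V\asymp1$, and its first two derivatives in $Y$ are bounded.

Consider the flow $\dot z=J_\eta z$, $\dot Z=-Z^2-B(\eta)$. Along it, $\dot w=-Zw$ and $\dot S=-(RS+SR)$, where $Z=R+\ii S$. Substitution shows that $w^*S^{-1}w$ is constant. Equation \eqref{e:ric} says that $Z^2+B(\eta)=\delta\,\Omega^{1/2}Y\Omega^{1/2}$. Therefore
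\begin{equation}\label{e:cancel}
\mathcal J_\eta Q_\eta^1=\delta\,\partial_Y\mathcal V[Y]=\delta\,\partial_\eta Q_\eta^1[\eta]+\mathcal O(\delta|\eta|^2),
\end{equation}
where we used $Y(\eta)-\partial_\eta Y[\eta]=\mathcal O(|\eta|^2)$.

Let $\vartheta(\eta)\in[0,1]$ be a $C$-Lipschitz cutoff that equals $1$ for $|\eta|\le2r_0$ and $0$ for $|\eta|\ge3r_0$. Put $Q_\eta=\vartheta Q_\eta^1+(1-\vartheta)Q_\eta^0$. Then $Q_\eta\asymp1$, $Q_\eta$ is $C$-Lipschitz in $\eta$, and $\mathcal J_\eta Q_\eta=\mathcal O(\delta)$. We claim that
\begin{equation}\label{e:drift}
\E_kQ_{\eta_{k+1}}-Q_{\eta_k}+\mathcal J_{\eta_k}Q_{\eta_k}\le\epsilon_kQ_{\eta_k},\qquad\epsilon_k=C(\delta^2+\delta|\eta_k|^2).
\end{equation}
For $|\eta_k|\le r_0$, this follows from Taylor's formula, \eqref{e:eta} and \eqref{e:cancel}. For $|\eta_k|>r_0$, the left side is $\mathcal O(\delta)=\mathcal O(\delta|\eta_k|^2)$.

\emph{Step 3: descent.} Let $V_k=Q_{\eta_k}(z_k)$ and $V_k^+=Q_{\eta_k}(z_{k+1})$. The latter is $\mathcal F_k$-measurable, and $V_{k+1}=(1+\mathcal O(\delta))V_k^+$. By convexity of $Q_{\eta_k}$, \eqref{e:impl} and \eqref{e:drift},
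\[
V_k\ge(1+2a)V_k^+-\mathcal J_{\eta_k}Q_{\eta_k}(z_{k+1})\ge\E_kV_{k+1}+(2a-\epsilon_k)V_k^+\ge(1+a-2\epsilon_k)\E_kV_{k+1}.
\]
Since $1/(1+a)=1-1/\xi$, Lemma~\ref{l:aux} applies with $q=2$. The eigenvalues of $\Omega$ lie in $[c\kappa^{-1/2},C]$, and $p_0=au_0$. Hence $V_0\le C\norm{u_0}^2$ and $V_K\ge c\kappa^{-1/2}\norm{u_K}^2$. As $f(x_k)-f^*=\frac12\norm{u_k}^2$, the theorem follows.
\end{proof}

\subsection{Proof of the lower bound for quadratics (Theorem \ref{t:qlow})}
Take $e=\frac12$, $\Gamma=\chi/2$, $\bar D=D_{-1}=1$, and $H_k=1\pm5$ with independent uniform signs. Let $f(x)=L\delta^2x^2$ and $x_0=1$, so that $\gamma f''=\delta^2$. Assume $n\le c_0\kappa^{1/4}$. Then the conditions of Theorem~\ref{t:qup} hold, and $1-\beta_1\le2c_0^2\delta^2$. For $\eta_k=D_k-1$, Khintchine's inequality gives $\E|\eta_k|^j=\mathcal O(\delta^{j/2})$ for $j\le3$. Also $1/\hat D_k=1-\eta_k+\eta_k^2+\mathcal O(|\eta_k|^3)$.

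Put $p_k=(x_k-x_{k-1})/\delta$. The method reads
\[
p_{k+1}=\beta_1p_k-\delta(x_k+\beta_1\delta p_k)/\hat D_k,\qquad x_{k+1}=x_k+\delta p_{k+1}.
\]
In polar coordinates $x_k=r_k\cos\theta_k$ and $p_k=-r_k\sin\theta_k$, expansion gives
\begin{align}
\theta_{k+1}-\theta_k&=\delta(1-\eta_k\cos^2\theta_k)+\mathcal O(\delta\eta_k^2+\delta^2),\notag\\
\log\frac{r_{k+1}}{r_k}&=-\frac\delta2(\eta_k-\eta_k^2)\sin2\theta_k-\frac{\delta^2}2+\mathcal O(\delta|\eta_k|^3+\delta^2|\eta_k|+\delta^3+c_0^2\delta^2).\label{e:logr}
\end{align}
Write $[F]=\frac1K\sum_{k<K}\E F(\eta_k,\theta_k)$ and $\omega=\exp(2\ii\theta)$. For bounded $F$, the average increment of $\E F(\eta_k,\theta_k)$ telescopes to $\mathcal O(1/K)=\mathcal O(\delta^3)$. We apply this to $\omega^j$, $\eta^2\omega^j$ and $\eta\omega$. The angle $\theta_{k+1}$ is $\mathcal F_k$-measurable, $\E_k\eta_{k+1}=\beta_2\eta_k$, and $\E_k\eta_{k+1}^2=\beta_2^2\eta_k^2+25\delta^2$. After division by $\delta$, we obtain
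\begin{align*}
[\omega^j]&=\mathcal O(\delta^{1/2})&&(j=1,2),\\
(2\ii j-2)[\eta^2\omega^j]+25\delta[\omega^j]&=\mathcal O(\delta^{3/2})&&(j=0,1,2),\\
(2\ii-1)[\eta\omega]-2\ii[\eta^2\omega\cos^2\theta]&=\mathcal O(\delta^{3/2}).
\end{align*}
Up to $\mathcal O(\delta^{3/2})$, the first two lines give $[\eta^2]=25\delta/2$ and $[\eta^2\omega]=[\eta^2\omega^2]=0$. Since $\omega\cos^2\theta=(1+\omega)^2/4$, the third line gives
\[
[\eta\sin2\theta]=\Imag\frac{2\ii}{2\ii-1}\cdot\frac{25\delta}8+\mathcal O(\delta^{3/2})=-\frac54\delta+\mathcal O(\delta^{3/2}).
\]
Averaging \eqref{e:logr}, we get $\frac1K\E\log r_K=\delta^2\big(\frac18+\mathcal O(\sqrt\delta+c_0^2)\big)\ge\delta^2/10$ for small $c_0$ and large $n_0$. Finally, $r_K\le3n\max\{|x_K|,|x_{K-1}|\}$, and $\log(3n)\le K/(20n^2)$ for $K\ge n^3$ and large $n$. This proves the theorem. \qed

\end{document}
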